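\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide,xspace,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nsgd}{\textup{\texttt{N-SGD}}\xspace}
\newcommand{\nhge}{\textup{\texttt{N-HGE}}\xspace}
\newcommand{\rhge}{\textup{\texttt{R-HGE}}\xspace}

\title{Minimax High-Probability Rates for Nonlinear SGD under Symmetric Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of high confidence in smooth non-convex optimization when the gradient noise is symmetric and need not have moments or a density. Armacki, Bajovi\'c, Jakoveti\'c and Kar proved that nonlinear SGD has rate $\bigO(\log(t/\delta)/\sqrt t)$ with probability $1-\delta$. For the same metric and a suitable constant step-size, we improve the rate to $\bigO(1/\sqrt t+\log(1/\delta)/t)$, and show that no algorithm does better. We then find the oracle complexity of making the average gradient norm at most $\epsilon$. If the cost is $L$-smooth, the initial gap is at most $\Delta$, and the norm of the noise has median at most $r$, it is
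\[
\Theta\bigg(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta r^2}{\epsilon^4}+\Big(\frac{r^2}{\epsilon^2}+\frac{\sqrt{L\Delta}}{\epsilon}\Big)\log\frac1\delta\bigg),
\]
with absolute constants. The last term is absent under sub-Gaussian noise, so symmetry does not entirely remove the price of heavy tails. Finally, we give a single method, independent of $t$, $\epsilon$ and $\delta$, that makes a fixed fraction of its queries $\epsilon$-stationary within this budget for every $\epsilon$ and $\delta$. Its failure probability decays as $e^{-ct}$, where earlier guarantees for this noise model give $e^{-c\sqrt t}$.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x),
\end{equation}
where $F$ is smooth, possibly non-convex, and accessible only through noisy gradients. If the noise is heavy-tailed, one sample can undo a long run of stochastic gradient descent (SGD). Nonlinear SGD (\nsgd) limits the damage by passing every sample through a bounded map, such as clipping, sign or normalization. When the noise is symmetric, the resulting step remains a descent direction on average, even if the noise has no mean.

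The strongest general high-probability guarantee of this kind that we know of is due to Armacki, Bajovi\'c, Jakoveti\'c and Kar \cite[Theorem 1]{source}. For state-dependent noise with a symmetric density that is positive near the origin, they show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:old}
\frac1t\sum_{k=1}^t\min\{\|\nabla F(x^k)\|,\|\nabla F(x^k)\|^2\}=\bigO\Big(\frac{\log(t/\delta)}{\sqrt t}\Big).
\end{equation}
Here the confidence multiplies the leading term, and the oracle complexity is $\epsilon^{-4}\log^2(1/(\epsilon\delta))$. In their worked example, the hidden constant grows as $d^3$ for component-wise clipping and exponentially in $d$ for joint clipping. They leave a high-probability lower bound for this noise model as an open problem. We improve \eqref{eq:old} and prove matching lower bounds; see Table \ref{tab:comp}.

\begin{table}[ht]
\centering\small
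\caption{Oracle calls for accuracy $\epsilon$, with $\ell=\log(1/\delta)$. The first two rows hide problem constants and the others hide only absolute constants. The quantities $T$ and $R$ are defined in \eqref{eq:TR}. The criteria are stated in Section \ref{sec:main}.}
\label{tab:comp}
\begin{tabular}{lll}
\toprule
Work & Noise & Complexity\\
\midrule
\nsgd \cite{source} & symmetric density, positive near $0$ & $\bigO(\epsilon^{-4}(\ell+\log(1/\epsilon))^2)$\\
\nsgd (Theorem \ref{thm:nsgd}) & symmetric, as in Lemma \ref{lm:drift} & $\bigO(\epsilon^{-4}+\epsilon^{-2}\ell)$\\
SGD \cite{liu} & sub-Gaussian with scale $r$ & $\bigO(T(\epsilon)+r^2\epsilon^{-2}\ell)$\\
Theorems \ref{thm:nhge} and \ref{thm:anytime} & symmetric, median norm at most $r$ & $\bigO(T(\epsilon)+R(\epsilon)\ell)$\\
Any method (Theorem \ref{thm:lower}) & the same, with a density as in \cite{source} & $\Omega(T(\epsilon)+R(\epsilon)\ell)$\\
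\bottomrule
\end{tabular}
\end{table}

\paragraph{Literature review}
Nonlinear stochastic approximation under symmetric noise goes back to Polyak and Tsypkin \cite{polyak}. Symmetry was used for sign methods in \cite{bernstein,kornilov}, for clipping in \cite{chen}, and for median-based convex optimization in \cite{puchkin}. The general nonlinear framework was developed in \cite{jakovetic,aistats,ldp,source}. For a fixed accuracy, the non-convex results in this framework bound the failure probability by $e^{-c\sqrt t}$ at best. The later work \cite{longterm} obtains $e^{-ct/\log t}$ for bounded noise and $e^{-ct/\log^2t}$ for bounded variance, in both cases with bounded gradients. A quantile condition on symmetric noise also appears in \cite[Table 59]{longtails}, together with a stronger oracle that answers two queries with a shared sample and has noise varying continuously between them.

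Under a bounded $p$-th moment and no symmetry, high-probability bounds are given in \cite{sadiev,nguyen,hubler}. For sub-Gaussian noise, Liu et al.\ \cite{liu} show that the confidence enters additively. The $\epsilon^{-4}$ lower bound of Arjevani et al.\ \cite{arjevani} uses strongly asymmetric noise, so it does not apply to our model.

\paragraph{Contributions}
Theorem \ref{thm:nsgd} replaces \eqref{eq:old} by the optimal rate $t^{-1/2}+\log(1/\delta)/t$. It also covers discontinuous component-wise maps under state-dependent noise. For clipping it needs no density and has no explicit dependence on the dimension. Theorem \ref{thm:nhge} attains the complexity stated in the abstract, and Theorem \ref{thm:anytime} gives a method that needs neither the accuracy nor the confidence. Theorem \ref{thm:lower} matches these bounds for all randomized algorithms, using noise that satisfies the assumptions of \cite{source}.

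\paragraph{Technical challenges and novelty}
Without a tail bound, a reply can point uphill with constant probability however large the gradient is. A run of $m$ such replies can have probability $e^{-\bigO(m)}$, yet it can raise the cost by an amount quadratic in $m$. Our main task is to quantify this effect exactly, from above and below, and to control it when $\delta$ is unknown.

Several tools are borrowed. The offset supermartingale follows \cite{liu,source}, and the induction that keeps gradients bounded follows \cite{sadiev,nguyen}. The descent inequality for normalized steps is as in \cite{cutkosky,hubler}. Huber's estimator \cite{huber} was analyzed under symmetric noise without moments in \cite{dorsi,novikov}. Our restart rule is in the spirit of backtracking in noisy search \cite{feige}. The lower bounds adapt the zero-chains and soft projections of \cite{carmon,arjevani} and the hidden-bump idea of \cite{chewi}.

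\paragraph{Paper organization}
Section \ref{sec:methods} describes the methods and Section \ref{sec:main} states the results. Section \ref{sec:insight} interprets them and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\paragraph{Notation}
The norm is Euclidean, $F^\star=\inf F$, and $\ell=\log(1/\delta)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. A point is $\epsilon$-stationary if $\|\nabla F(x)\|\le\epsilon$. We write $S_t(\epsilon)$ for the number of $\epsilon$-stationary points among the first $t$ queries, counted with repetition.

\section{Proposed Methods}\label{sec:methods}

The oracle answers the $k$-th query $x^k$ with $\nabla F(x^k)+z^k$. As in \cite{source}, it returns no function values. Our methods start at the origin.

\subsection{\nsgd}
Given a bounded measurable map $\Psi:\R^d\to\R^d$ and a step-size $\alpha>0$, the method is
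\begin{equation}\label{eq:nsgd}
x^1=0,\qquad x^{k+1}=x^k-\alpha\Psi\big(\nabla F(x^k)+z^k\big).
\end{equation}
Our main example is clipping at level $2r$, scaled to have norm at most one:
\[
\Psi_r(v)=v/\max\{2r,\|v\|\}.
\]

\subsection{\nhge}
The nonlinearity can also serve as an estimating equation. Given $B$ replies $v_1,\dots,v_B$ at one point, the \emph{Huber Gradient Estimator} is the solution $\widehat v$ of smallest norm of
\begin{equation}\label{eq:huber}
\sum_{i=1}^B\Psi_r(v_i-\widehat v)=0.
\end{equation}
It is well defined because $\Psi_r$ is the gradient of a coercive convex function.

An \emph{epoch} of \nhge has parameters $N$ and $B$. Put $\gamma=\sqrt{L\Delta/N}$ and $y^1=0$. For $k=1,\dots,N$, compute $\widehat v^k$ from $B$ new replies at $y^k$ and set
\[
y^{k+1}=y^k-\frac\gamma L\,\frac{\widehat v^k}{\|\widehat v^k\|},
\]
with $0/0=0$. The epoch uses $NB$ queries.

\subsection{\rhge}
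The restarted method \rhge runs an infinite sequence of epochs, each starting at the origin. An epoch of \emph{level} $j\ge0$ has
\[
N_j=4^j,\qquad \gamma_j=2^{-j}\sqrt{L\Delta},\qquad B_j=\big\lceil 10^4q^{-2}(1+r^2/\gamma_j^2)\big\rceil,
\]
where $r$ and $q$ are the noise parameters defined below. The epoch is \emph{accepted} if at least $3N_j/4$ of its estimates have norm at most $65\gamma_j$. The first epoch has level $0$. After an accepted epoch the level increases by one, and after a rejected epoch it returns to $0$.

\section{Main Results}\label{sec:main}

We first state the assumptions and the basic estimates, then the upper bounds, and finally the lower bounds.

\subsection{Preliminaries}

Let $\F_k$ be generated by the random seed of the algorithm and the first $k-1$ replies.

\begin{assumption}\label{as:cost}
The gradient of $F$ is $L$-Lipschitz and $F(0)-F^\star\le\Delta$, where $L,\Delta>0$.
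\end{assumption}

\begin{assumption}\label{as:noise}
There are $r>0$ and $q\in(0,1]$ such that, for every $k$, the vectors $z^k$ and $-z^k$ have the same law given $\F_k$, and $\Prob(\|z^k\|\le r\mid\F_k)\ge q$.
\end{assumption}

\begin{remark}
The noise may be discrete and may depend on the whole past. Assumption 2 of \cite{source} implies Assumption \ref{as:noise} for some $r$ and $q$. Every fixed symmetric law satisfies it with $q=1/2$ and some $r$.
\end{remark}

For general nonlinearities we use the function $h(s)=s^2/(r+s)$. Since
\begin{equation}\label{eq:metric}
\min\{1,r\}\,h(s)\le\min\{s,s^2\}\le(1+r)h(s),
\end{equation}
averages of $h(\|\nabla F(x^k)\|)$ are equivalent to the metric in \eqref{eq:old}.

\begin{assumption}\label{as:drift}
We have $\|\Psi\|\le1$, and there are $r>0$ and $\mu\in(0,1]$ such that
\[
\E\big[\langle y,\Psi(y+z^k)\rangle\mid\F_k\big]\ge\mu\,h(\|y\|)
\]
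for every $k$ and every $\F_k$-measurable $y$.
\end{assumption}

\subsection{Analysis Setup}

Up to scaling, Assumption \ref{as:drift} is the conclusion of Lemmas 1 and 2 of \cite{source}, on which \eqref{eq:old} rests. We verify it independently, with explicit constants.

\begin{lemma}\label{lm:drift}
Let the noise be conditionally symmetric. Assumption \ref{as:drift} holds in each of the following cases.
\begin{enumerate}
\item Assumption \ref{as:noise} holds and $\Psi=\Psi_r$. Then $\mu=q/2$.
\item $\Psi$ applies to each coordinate an odd non-decreasing function $\psi$ with $|\psi|\le d^{-1/2}$ and $\psi(r)>0$. The conditional law of each noise coordinate is at least $q$ times the uniform law on $[-r,r]$. Then $\mu=q\psi(r)/2$.
\item $d\ge2$, $\Psi(0)=0$ and $\Psi(v)=v\varphi(\|v\|)$, where $\varphi>0$ is non-increasing and $s\varphi(s)$ is non-decreasing and at most one. The conditional law of the noise is at least $q$ times the uniform law on the ball of radius $r$. Then $\mu=qr\varphi(r)/2$.
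\end{enumerate}
\end{lemma}

In dimension one, joint maps fall under the second case. Hence every nonlinearity of \cite{source} is covered when the noise densities have a common positive lower bound near the origin. The next lemma describes the estimator \eqref{eq:huber}.

\begin{lemma}\label{lm:huber}
Let Assumption \ref{as:noise} hold and let $\widehat v$ be computed from $B$ replies at $x$. Conditionally on the past before these replies, for every $s>0$,
\[
\Prob\big(\|\widehat v-\nabla F(x)\|\ge s\big)\le3\exp\Big(-\frac{q^2B}{32}\min\{s/r,1\}^2\Big).
\]
\end{lemma}

\subsection{Guarantees for \nsgd}

\begin{theorem}\label{thm:nsgd}
Let Assumptions \ref{as:cost} and \ref{as:drift} hold. For every $\alpha>0$, $t\ge1$ and $\delta\in(0,1)$, the iterates \eqref{eq:nsgd} satisfy, with probability at least $1-\delta$,
\begin{equation}\label{eq:anystep}
\frac1t\sum_{k=1}^th(\|\nabla F(x^k)\|)\le\frac{4\Delta}{\mu\alpha t}+\frac{2L\alpha}{\mu}+\frac{4r\ell}{\mu^2t}+\frac{4L\alpha\ell^2}{\mu^3t}.
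\end{equation}
For $\alpha=\sqrt{\Delta/L}\,/(\sqrt t+\ell/\mu)$, the right-hand side is at most
\begin{equation}\label{eq:tuned}
\frac{6\sqrt{L\Delta}}{\mu\sqrt t}+\frac{(4r+8\sqrt{L\Delta})\,\ell}{\mu^2t}.
\end{equation}
\end{theorem}

The rate is therefore $\bigO(t^{-1/2})$ for every $\delta\ge e^{-\sqrt t}$. At $\delta=e^{-\sqrt t}$, the bound \eqref{eq:old} does not tend to zero.

The step-size in \eqref{eq:tuned} depends on $t$ and $\delta$, while the schedule in \cite{source} does not. The following version needs no parameters and is never worse in order than \eqref{eq:old}, because $\min\{\ell,t\}^{3/2}\le\ell\sqrt t$.

\begin{corollary}\label{cor:doubling}
Let Assumptions \ref{as:cost} and \ref{as:drift} hold and fix any $a>0$. For $j=0,1,\dots$, run \eqref{eq:nsgd} from the origin for $2^j$ steps with $\alpha=a2^{-j/2}$. For every $t$ and $\delta$, with probability at least $1-\delta$, the first $t$ queries satisfy
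\[
\frac1t\sum_{k=1}^t\min\{\|\nabla F(x^k)\|,\|\nabla F(x^k)\|^2\}=\bigO\Big(\frac1{\sqrt t}+\frac{\min\{\ell,t\}^{3/2}}{t}\Big).
\]
The constant depends only on $a,L,\Delta,r,\mu$.
\end{corollary}

\subsection{Guarantees for \nhge and \rhge}

Define
\begin{equation}\label{eq:TR}
T(\epsilon)=\frac{L\Delta}{\epsilon^2}\Big(1+\frac{r^2}{\epsilon^2}\Big),\qquad R(\epsilon)=\frac{r^2}{\epsilon^2}+\frac{\sqrt{L\Delta}}{\epsilon}.
\end{equation}

\begin{theorem}\label{thm:nhge}
Let Assumptions \ref{as:cost} and \ref{as:noise} hold. If $q^2B\ge160(1+r^2/\gamma^2)$, an epoch of \nhge satisfies
\begin{equation}\label{eq:epoch}
\Prob\Big(\frac1N\sum_{k=1}^N\|\nabla F(y^k)\|>8\gamma\Big)\le\exp\Big(-\frac{q^2NB}{768R(\gamma)}\Big).
\end{equation}
Consequently, for $0<\epsilon\le\sqrt{L\Delta}$ and $\delta\in(0,1)$, an epoch with at most $Cq^{-2}(T(\epsilon)+R(\epsilon)\ell)$ queries has average gradient norm at most $\epsilon$ with probability at least $1-\delta$.
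\end{theorem}

The restart rule removes the need to know $\epsilon$ and $\delta$, with no logarithmic loss.

\begin{theorem}\label{thm:anytime}
Let Assumptions \ref{as:cost} and \ref{as:noise} hold. For every $0<\epsilon\le\sqrt{L\Delta}$ and every $t\ge Cq^{-2}T(\epsilon)$, the queries of \rhge satisfy
\[
\Prob\big(S_t(\epsilon)<t/100\big)\le\exp\big(-cq^2t/R(\epsilon)\big).
\]
Consequently, for every $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:best}
\min_{k\le t}\|\nabla F(x^k)\|^2\le C\bigg(\frac{L\Delta}{q^2t}+\frac rq\sqrt{\frac{L\Delta}t}+\frac{r^2\ell}{q^2t}+\frac{L\Delta\,\ell^2}{q^4t^2}\bigg).
\end{equation}
\end{theorem}

\begin{remark}[Beyond symmetric noise]
Suppose the noise is independent and identically distributed with an arbitrary law, and one exact gradient is known. The symmetrized estimator of \cite{source} uses two calls to produce a gradient with noise $z_1-z_2$. This noise satisfies Assumption \ref{as:noise} with $q=1/2$ and any positive $r$ that bounds a median of $\|z_1-z_2\|$. Theorem \ref{thm:nsgd} with clipping, and Theorems \ref{thm:nhge} and \ref{thm:anytime}, then apply. This improves the rate in \cite[Theorem 2]{source} and removes its density condition.
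\end{remark}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c_1\in(0,1]$ with the following property. Let $L,\Delta,r>0$, $0<q\le1/2$, $0<\epsilon\le c_0\sqrt{L\Delta}$, $0<\delta\le1/16$, and
\[
1\le t\le c_1\big(T(\epsilon)+q^{-2}R(\epsilon)\ell\big).
\]
There is a dimension in which every randomized algorithm has an instance satisfying Assumptions \ref{as:cost} and \ref{as:noise} with
\[
\Prob\big(S_t(\epsilon)<t/100\big)>\delta.
\]
The noise depends on the past only through the query. It has a symmetric density that is bounded below near the origin, uniformly in the query.
\end{theorem}

If the average gradient norm is at most $\epsilon/2$, then $S_t(\epsilon)\ge t/2$. Theorems \ref{thm:nhge} and \ref{thm:lower} with $q=1/2$ thus prove the formula in the abstract, for $\epsilon\le c\sqrt{L\Delta}$ and $\delta\le1/16$. The lower bound also applies to algorithms that output one point, since they can spend $t$ further queries on that point. It implies that Theorem \ref{thm:nsgd} is optimal for its own metric.

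\begin{corollary}\label{cor:minimax}
Let $q=1/2$, $\delta\le1/16$ and $t\ge1$. In a suitable dimension, every algorithm has an instance as in Theorem \ref{thm:lower} on which, with probability greater than $\delta$,
\[
\frac1t\sum_{k=1}^th(\|\nabla F(x^k)\|)\ge c\min\bigg\{h(\sqrt{L\Delta}),\ \sqrt{\frac{L\Delta}t}+\frac{(r+\sqrt{L\Delta})\ell}t\bigg\}.
\]
\end{corollary}

Up to absolute constants, staying at the origin attains the first entry of the minimum, and clipped SGD attains the second by \eqref{eq:tuned} with $\mu=1/4$.

\section{Insights and Discussion}\label{sec:insight}

\paragraph{Why the additional term appears}
A method that sees a slope of order $\epsilon$ may have to travel a distance $\Delta/\epsilon$. A bump of width $\sqrt{\Delta/L}$ can undo all of that descent. There are about $\sqrt{L\Delta}/\epsilon$ possible places for the bump, so one of them receives only about $t\epsilon/\sqrt{L\Delta}$ queries. Under light tails, a steep bump is very unlikely to go unnoticed. Under heavy tails, each reply can conceal it with constant probability. The failure probability is then at least of order $\exp(-Ct\epsilon/\sqrt{L\Delta})$. Up to a logarithm, this already happens for independent Cauchy noise (Remark \ref{rm:cauchy}).

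\paragraph{Why the resets work}
A long epoch designed for a small accuracy is not reliable enough, per query, at a coarser accuracy. However, \rhge starts such an epoch only after accepting one of comparable length. To accept an epoch with few stationary points, a constant fraction of its estimates must be wrong, and this is sufficiently unlikely at every coarser accuracy. We charge each long epoch to its accepted predecessor.

\paragraph{Comparison with earlier constants}
For component-wise maps with a fixed marginal noise law, $1/\mu$ is of order $\sqrt d$. The leading constant in \eqref{eq:tuned} is then $\sqrt d$, compared with $d^3$ in the example of \cite{source}. For joint clipping, the dimension enters only through $r$. The coordinates in that example have a finite mean absolute value, so Markov's inequality gives $r=\bigO(d)$ with $q=1/2$. Clipping at level $2r$ therefore removes the exponential dependence.

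\paragraph{Scope}
The bounds match for every fixed $q\le1/2$. As $q\to0$, the confidence terms still match, but we do not determine the dependence of the term $T(\epsilon)$ on $q$. The instance for that term is high-dimensional. Like those of \cite{source}, our upper bounds do not certify a particular iterate. Our lower bounds for the confidence terms concern averages, fixed fractions of the queries, and single outputs, rather than the best unidentified query.

\section{Conclusion}\label{sec:conclusion}

Symmetry and a bound on the median norm of the noise suffice to determine the high-probability complexity of smooth non-convex optimization up to absolute constants. Clipped SGD is optimal for the metric of \cite{source}. Normalized steps with Huber estimates are optimal for the average gradient norm, and a restart rule gives the optimal order of the tail exponent at all accuracies. Two remaining questions are the dependence of the leading term on a vanishing $q$, and whether \rhge can adapt to unknown $L$, $\Delta$ and $r$ without loss.

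\appendix

\section{Introduction}

Appendix \ref{app:lemmas} proves the two lemmas, Appendix \ref{app:upper} the upper bounds, and Appendix \ref{app:lower} the lower bounds. We use the following standard facts.
\begin{itemize}
\item Assumption \ref{as:cost} implies $F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\|y-x\|^2$ and
\begin{equation}\label{eq:self}
\|\nabla F(x)\|^2\le2L(F(x)-F^\star).
\end{equation}
\item Ville's inequality: a non-negative supermartingale starting at $1$ ever exceeds $e^u$ with probability at most $e^{-u}$.
\item A sum of $B$ martingale differences in $\R^d$, each of norm at most one, has norm at least $u$ with probability at most $2e^{-u^2/(2B)}$ \cite[Theorem 3.5]{pinelis}.
\item If $u$ is uniform on the unit sphere of $\R^m$ and $\|v\|\le1$, then $\Prob(\langle u,v\rangle>1/4)\le e^{-m/32}$ \cite[Lemma 2.2]{ball}.
\item For laws $P,Q$ and an event $E$, data processing gives
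\begin{equation}\label{eq:kl}
\KL(P\|Q)\ge P(E)\log(1/Q(E))-\log2.
\end{equation}
\end{itemize}

\section{On Lemmas \ref{lm:drift} and \ref{lm:huber}}\label{app:lemmas}

Since $\Psi_r$ is the gradient of a convex function, $\tau\mapsto\langle\Psi_r(z+\tau y),y\rangle$ is non-decreasing. If $\|z\|\le r$, its slope is $\|y\|^2/(2r)$ for $0\le\tau\le r/\|y\|$. Hence, for all $y$ and $z$,
\begin{equation}\label{eq:mono}
\langle\Psi_r(z+y)-\Psi_r(z),y\rangle\ge\ind\{\|z\|\le r\}\,\frac{\|y\|\min\{\|y\|,r\}}{2r}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lm:drift}]
Expectations are conditional on $\F_k$, and $z=z^k$.

\emph{Case 1.} Symmetry gives $\E\Psi_r(z)=0$. Take expectations in \eqref{eq:mono} and use $s\min\{s,r\}/r\ge h(s)$.

\emph{Case 2.} The function $\phi_i(s)=\E\psi(s+z_i)$ is odd and non-decreasing. For $0\le s\le r$, the difference $\psi(s+z_i)-\psi(z_i)$ is non-negative and has mean $\phi_i(s)$. Therefore
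\[
\phi_i(s)\ge\frac q{2r}\int_{-r}^r\big(\psi(s+u)-\psi(u)\big)du=\frac q{2r}\int_0^s\big(\psi(r+u)-\psi(u-r)\big)du\ge\frac{\mu s}r.
\]
It follows that $y_i\phi_i(y_i)\ge\mu|y_i|\min\{|y_i|/r,1\}\ge\mu y_i^2/(r+\|y\|)$. Sum over $i$.

\emph{Case 3.} Let $y\ne0$, $u=z+y$ and $v=z-y$. By symmetry, $\E\langle y,\Psi(y+z)\rangle=\E W/4$, where $W=\langle u-v,\Psi(u)-\Psi(v)\rangle$. Clearly $W\ge0$ if $u$ or $v$ vanishes. Otherwise,
\[
W=\big(\|\Psi(u)\|-\|\Psi(v)\|\big)\big(\|u\|-\|v\|\big)+\big(\varphi(\|u\|)+\varphi(\|v\|)\big)\big(\|u\|\|v\|-\langle u,v\rangle\big),
\]
and both terms are non-negative. For $z\neq0$, let $\theta$ be the angle between $y$ and $z$. Then
\[
\|u\|^2\|v\|^2-\langle u,v\rangle^2=4\|y\|^2\|z\|^2\sin^2\theta,\qquad \|u\|\|v\|+\langle u,v\rangle\le2\|z\|^2.
\]
Thus $\|u\|\|v\|-\langle u,v\rangle\ge2\|y\|^2\sin^2\theta$, and $W/4\ge\varphi(r+\|y\|)\|y\|^2\sin^2\theta$ when $\|z\|\le r$. Under the uniform law on the ball, $\sin^2\theta$ has mean $1-1/d\ge1/2$. The claim follows from $\varphi(r+s)\ge r\varphi(r)/(r+s)$.
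\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:huber}]
It suffices to treat $s\le r$. Let $z_1,\dots,z_B$ be the noise vectors, let $I$ count those of norm at most $r$, and put $e=\widehat v-\nabla F(x)$. Equation \eqref{eq:huber} reads $\sum_i\Psi_r(z_i-e)=0$. Summing \eqref{eq:mono} with $y=-e$ gives
\[
\Big\|\sum_i\Psi_r(z_i)\Big\|\ge\frac{I\min\{\|e\|,r\}}{2r}.
\]
So $\|e\|\ge s$ implies $I\le qB/2$ or $\|\sum_i\Psi_r(z_i)\|\ge qBs/(4r)$. The first event has probability at most $e^{-q^2B/2}$ by the Azuma--Hoeffding inequality. By symmetry the $\Psi_r(z_i)$ are martingale differences, so the second has probability at most $2e^{-q^2Bs^2/(32r^2)}$.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Proofs for \nsgd}

\begin{proof}[Proof of Theorem \ref{thm:nsgd}]
Write $g_k=\|\nabla F(x^k)\|$, $D_k=F(x^k)-F^\star$ and $Y_k=\langle\nabla F(x^k),\Psi(\nabla F(x^k)+z^k)\rangle$. By smoothness,
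\begin{equation}\label{eq:descent}
D_{k+1}\le D_k-\alpha Y_k+L\alpha^2/2.
\end{equation}
Set
\[
A=\Delta+\frac{L\alpha^2t}2+\frac{\alpha r\ell}\mu,\qquad b=\frac{\alpha\ell}\mu,\qquad G=2\sqrt{L(A+Lb^2)},\qquad\lambda=\frac\mu{r+G}.
\]
We have $|Y_k|\le g_k$ and $\E[Y_k\mid\F_k]\ge\mu h(g_k)$. If $g_k\le G$, then $g_k^2\le(r+G)h(g_k)$, and Hoeffding's lemma yields
\[
\E[e^{-\lambda Y_k}\mid\F_k]\le e^{-\lambda\mu h(g_k)+\lambda^2g_k^2/2}\le e^{-\lambda\mu h(g_k)/2}.
\]
By Ville's inequality, with probability at least $1-\delta$, for all $n$,
\begin{equation}\label{eq:ville1}
\sum_{k\le n}\Big(\frac\mu2h(g_k)-Y_k\Big)\ind\{g_k\le G\}\le\frac{(r+G)\ell}\mu.
\end{equation}

Work on this event. By \eqref{eq:self}, $g_1\le G$. If $g_1,\dots,g_n\le G$ and $n\le t$, then \eqref{eq:descent} and \eqref{eq:ville1} give
\[
D_{n+1}+\frac{\alpha\mu}2\sum_{k\le n}h(g_k)\le A+bG\le A+Lb^2+\frac{G^2}{4L}=\frac{G^2}{2L}.
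\]
Hence $g_{n+1}\le G$ by \eqref{eq:self}, and by induction the display holds for $n=t$. Its right-hand side equals $2(A+Lb^2)$. Dividing by $\alpha\mu t/2$ proves \eqref{eq:anystep}.

For \eqref{eq:tuned}, substitute $\alpha$ in the first term. Use $\alpha\le\sqrt{\Delta/(Lt)}$ in the second term and $\alpha\le(\mu/\ell)\sqrt{\Delta/L}$ in the fourth.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:doubling}]
The first $t$ queries belong to runs $0,\dots,J$, where $J=\lfloor\log_2t\rfloor$. Put $\ell'=\ell+\log(J+1)$. By \eqref{eq:anystep} and a union bound, with probability at least $1-\delta$, the sum of $h(g_k)$ over each run $j\le J$ is
\[
\bigO(2^{j/2}+\ell'+2^{-j/2}\ell'^2)=\bigO(2^{j/2}+2^{-j/2}\ell'^2).
\]
This sum is also always $\bigO(2^{3j/2})$, because $h(g_k)\le g_k\le\sqrt{2L\Delta}+La2^{j/2}$. Use the first bound when $2^j>\ell'$ and the second otherwise. The total is $\bigO(\sqrt t+\min\{\ell',t\}^{3/2})$. Since $\log^{3/2}(J+1)=\bigO(\sqrt t)$, the claim follows from \eqref{eq:metric}.
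\end{proof}

\subsection{Proof for \nhge}

\begin{proof}[Proof of Theorem \ref{thm:nhge}]
Write $g_k=\|\nabla F(y^k)\|$, $D_k=F(y^k)-F^\star$, $e_k=\widehat v^k-\nabla F(y^k)$ and $X_k=2\min\{\|e_k\|,g_k\}$. The inner product of $\nabla F(y^k)$ with $\widehat v^k/\|\widehat v^k\|$ is at least $g_k-2\|e_k\|$ and at least $-g_k$, also when $\widehat v^k=0$. Therefore
\begin{equation}\label{eq:descent2}
D_{k+1}\le D_k-\frac\gamma L(g_k-X_k)+\frac{\gamma^2}{2L}.
\end{equation}
Set
\[
b=\frac{q^2B}{32}\ge5\Big(1+\frac{r^2}{\gamma^2}\Big),\qquad G=3\sqrt{L\Delta},\qquad\lambda=\frac b4\min\Big\{\frac\gamma{r^2},\frac1G\Big\}.
\]

\emph{One step.} Condition on the past before batch $k$, and suppose $g_k\le G$. With $w=\min\{\|e_k\|,r\}$,
\begin{equation}\label{eq:split}
e^{\lambda X_k}\le e^{2\lambda w}+\ind\{\|e_k\|\ge r\}\big(e^{2\lambda g_k}-1\big).
\end{equation}
By Lemma \ref{lm:huber}, the variable $V=bw^2/r^2$ satisfies $\Prob(V\ge u)\le3e^{-u}$, so $\E e^{V/4}\le2$. The number $\theta=4\lambda r^2/(b\gamma)$ satisfies $\theta\le1$ and $\theta\le\lambda\gamma$. From $2w\le\gamma+w^2/\gamma$ and Jensen's inequality,
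\[
\E e^{2\lambda w}\le e^{\lambda\gamma}\,\E e^{\theta V/4}\le e^{\lambda\gamma}2^\theta\le e^{2\lambda\gamma}.
\]
Since $2\lambda g_k\le b/2$ and $b\ge5$, the second term of \eqref{eq:split} has mean at most $3e^{-b}\cdot2\lambda g_ke^{b/2}\le\lambda g_k/2$. Thus $\E e^{\lambda X_k}\le e^{\lambda(2\gamma+g_k/2)}$.

\emph{The whole epoch.} By Ville's inequality, outside an event of probability $e^{-\lambda N\gamma/2}$, for all $n\le N$,
\[
\sum_{k\le n}\big(X_k-2\gamma-g_k/2\big)\ind\{g_k\le G\}\le N\gamma/2.
\]
We have $g_1\le G$. If $g_1,\dots,g_n\le G$, summing \eqref{eq:descent2} gives
\[
D_{n+1}+\frac\gamma{2L}\sum_{k\le n}g_k\le\Delta+\frac{3N\gamma^2}L=4\Delta,
\]
so $g_{n+1}\le\sqrt{8L\Delta}\le G$. By induction this holds for $n=N$, which gives $N^{-1}\sum_kg_k\le8\gamma$. Finally,
\[
\frac{\lambda N\gamma}2=\frac{q^2NB}{256}\min\Big\{\frac{\gamma^2}{r^2},\frac\gamma{3\sqrt{L\Delta}}\Big\}\ge\frac{q^2NB}{768R(\gamma)}.
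\]
This proves \eqref{eq:epoch}. For the second claim take $N=\lceil64L\Delta/\epsilon^2\rceil$, so that $\epsilon/9\le\gamma\le\epsilon/8$, and
\[
B=\Big\lceil q^{-2}\big(160(1+r^2/\gamma^2)+768R(\gamma)\ell/N\big)\Big\rceil.\qedhere
\]
\end{proof}

\subsection{Proof for \rhge}

\begin{proof}[Proof of Theorem \ref{thm:anytime}]
Let $J$ be the least level with $66\gamma_J\le\epsilon$, so that $\gamma_J>\epsilon/132$. Put $n_j=N_jB_j$ and $R_j=R(\gamma_j)=r^2/\gamma_j^2+2^j$. The sequence $R_j$ increases, and
\[
4n_j\le n_{j+1}\le16n_j,\qquad q^2n_j\ge10^4R_j.
\]
For an epoch of level $j$, write $i=\min\{j,J\}$. Call the epoch \emph{faulty} if at least $N_j/8$ of its estimates have error at least $\gamma_i$, or if $j\le J$ and its average gradient norm exceeds $8\gamma_j$. Call it \emph{useful} if it is accepted, is not faulty, and has level $j\ge J$. Two facts follow.
\begin{enumerate}
\item[(a)] A non-faulty epoch of level $j\le J$ is accepted. Indeed, at most $N_j/8$ of its gradients have norm above $64\gamma_j$, and fewer than $N_j/8$ of its errors reach $\gamma_j$.
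\item[(b)] At least $5/8$ of the queries in a useful epoch have gradient norm at most $65\gamma_j+\gamma_J\le\epsilon$.
\end{enumerate}

\emph{Probability of a fault.} By Lemma \ref{lm:huber}, each error reaches $\gamma_i$ with conditional probability at most $3e^{-u}$, where
\[
u=\frac{q^2B_j}{32}\min\{\gamma_i/r,1\}^2\ge\max\Big\{300,\frac{q^2B_j}{32R_i}\Big\}.
\]
A union bound over subsets shows that at least $N_j/8$ errors do so with probability at most $2^{N_j}(3e^{-u})^{N_j/8}\le e^{-uN_j/16}$. Combining this with \eqref{eq:epoch}, the probability of a fault, given the past before the epoch, is at most
\[
p_j=2\exp\big(-q^2n_j/(768R_i)\big).
\]

\emph{Time lost to faults.} Let $\lambda=q^2/(1536R_J)$. Then
\[
p_je^{\lambda n_j}\le2\exp\big(-q^2n_j/(1536R_i)\big)\le2e^{-10^4/1536}\le1/100.
\]
Hence, given the past,
\[
\E e^{\lambda n_j\ind\{\text{faulty}\}}\le1+\lambda n_jp_je^{\lambda n_j}\le e^{\lambda n_j/100}.
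\]
Among the epochs completed within the first $t$ queries, let $t_f$ and $t_u$ be the total lengths of the faulty and the useful ones. Ville's inequality, applied along the sequence of epochs, gives $t_f\le t/50$ with probability at least $1-e^{-\lambda t/100}$.

\emph{Accounting.} Divide the epochs into \emph{sweeps} of levels $0,1,\dots,j$. Each sweep ends with a rejected epoch, except the last, which we end at the epoch containing query $t+1$. A sweep ending at level $j$ has at most $4n_j/3$ queries.

If $j>J$, this is at most $22n_{j-1}$. The epoch of level $j-1$ in that sweep is complete and accepted, so it is useful or faulty. If $j\le J$ and the sweep is not the last, its final epoch is faulty by (a). If $j\le J$ and it is the last, it has at most $4n_J/3$ queries. Therefore
\[
t\le22(t_u+t_f)+4n_J/3.
\]
If $t\ge100n_J$ and $t_f\le t/50$, then $t_u\ge t/44$, and (b) gives $S_t(\epsilon)\ge5t/352>t/100$. The first claim follows because $n_J\le Cq^{-2}T(\epsilon)$ and $R_J\le CR(\epsilon)$.

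For \eqref{eq:best}, let $2\epsilon^2$ equal its right-hand side, with a large enough constant. If $\epsilon^2\le L\Delta$, the first claim applies and gives failure probability at most $\delta$. Otherwise the first query already satisfies the bound, by \eqref{eq:self}.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

The sum in Theorem \ref{thm:lower} is at most three times the largest of
\[
\frac{r^2\ell}{q^2\epsilon^2},\qquad\frac{\sqrt{L\Delta}\,\ell}{q^2\epsilon},\qquad T(\epsilon).
\]
It therefore suffices to give a construction for each term. Throughout, $c_0$ is sufficiently small.

\subsection{The two confidence terms}

Both constructions have $d=1$ and use the following argument. Suppose we have $M\ge200$ instances, and the $\epsilon$-stationary points of instance $i$ lie in a set $A_i$, where the $A_i$ are disjoint. Let $P_i$ be the law of the first $t$ queries and replies on instance $i$, and let $Q$ be their law under a reference oracle. Let $t_i$ count the queries in $A_i$.

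Choose $i$ with $\E_Qt_i\le t/M$. The event $E=\{t_i<t/100\}$ has $Q(E)\ge1/2$ by Markov's inequality. Applying \eqref{eq:kl} to $\KL(Q\|P_i)$ gives $P_i(E)\ge\frac14e^{-2\KL(Q\|P_i)}$. Since $\delta\le1/16$,
\begin{equation}\label{eq:test}
\KL(Q\|P_i)<\ell/4\quad\Longrightarrow\quad P_i\big(S_t(\epsilon)<t/100\big)>\sqrt\delta/4\ge\delta.
\end{equation}
By the chain rule, $\KL(Q\|P_i)$ is the $Q$-expectation of the sum of the divergences of the individual replies.

\paragraph{The term $r^2\ell/(q^2\epsilon^2)$}
Take $M=200$ and $a_i=3i\epsilon/L$. Let $F_i'(x)$ be $L(x-a_i)$ clipped to $[-2\epsilon,2\epsilon]$. The sets $A_i=\{|x-a_i|\le\epsilon/L\}$ are disjoint, and the initial gap is at most $2\epsilon a_i\le1200\epsilon^2/L\le\Delta$.

The noise is $rZ/(2q)$ with $Z$ standard normal. By concavity, $\Prob(|Z|\le2q)\ge2q\,\Prob(|Z|\le1)\ge q$, so Assumption \ref{as:noise} holds. The reference oracle returns the noise alone. Each reply has divergence at most $8q^2\epsilon^2/r^2$. Thus \eqref{eq:test} applies when $t<r^2\ell/(32q^2\epsilon^2)$.

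\paragraph{The term $\sqrt{L\Delta}\,\ell/(q^2\epsilon)$}
Put
\[
w=\sqrt{\frac\Delta L},\qquad\Lambda=\frac\Delta{2\epsilon},\qquad M=\Big\lfloor\frac\Lambda{2w}\Big\rfloor=\Big\lfloor\frac{\sqrt{L\Delta}}{4\epsilon}\Big\rfloor\ge200.
\]
For $i=1,\dots,M$, define
\[
b_i(x)=L\sum_{k\in\mathbb Z}\big(w-|x-(2i-1)w-k\Lambda|\big)_+,\qquad F_i'(x)=b_i(x)-2\epsilon.
\]
The sets $A_i=\{b_i>0\}$ are disjoint, $A_i$ contains every $\epsilon$-stationary point of $F_i$, and $F_i'$ is $L$-Lipschitz. The integral of $F_i'$ over a period is $Lw^2-2\epsilon\Lambda=0$. Thus $F_i$ is periodic, and its initial gap is at most $2\epsilon\Lambda=\Delta$.

Let $p=4q/3\le2/3$, and let $W$ be an integer-valued variable with
\[
\Prob(W=k)=p\Big(\frac{1-p}{1+p}\Big)^{|k|}.
\]
On every instance the noise at $x$ is $b(x)W+rZ/2$, where $b=\sum_ib_i$ and $Z$ is an independent standard normal variable. It is symmetric, and its density is at least $p$ times that of $rZ/2$. It lies in $[-r,r]$ with probability at least $3p/4=q$.

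The reference oracle returns $-2\epsilon+b(x)W+rZ/2$. Outside $A_i$, this is the reply of instance $i$. Inside $A_i$, instance $i$ returns the same expression with $W+1$ in place of $W$. By data processing, the divergence of such a reply is at most
\[
\KL(W\|W+1)=\log\frac{1+p}{1-p}\;\E\big(|W-1|-|W|\big)=p\log\frac{1+p}{1-p}\le5q^2.
\]
The last step uses $\log\frac{1+p}{1-p}\le\frac32p\log5$ on $[0,2/3]$, which follows from convexity. Hence $\KL(Q\|P_i)\le5q^2t/M$, and \eqref{eq:test} applies when $t<M\ell/(20q^2)$.

\begin{remark}\label{rm:cauchy}
Use the same functions with independent Cauchy noise of scale $r$, for which $q=1/2$. A shift by $s$ has divergence $\log(1+s^2/(4r^2))$ \cite{chyzak}, and $b_i\le\sqrt{L\Delta}$. The same proof gives the lower bound $c\sqrt{L\Delta}\,\ell/\big(\epsilon\log(2+L\Delta/r^2)\big)$.
\end{remark}

\subsection{The term $T(\epsilon)$}

\paragraph{The cost}
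Fix a smooth non-decreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $v\in\R^m$, let $\rho(v)=v/\sqrt{1+\|v\|^2}$. Given unit vectors $u_1,\dots,u_n\in\R^m$ and a point $x=(x_1,\dots,x_n)\in(\R^m)^n$, put $y_0=1$ and $y_i=\langle u_i,\rho(x_i)\rangle\in(-1,1)$. Define
\[
f_j(x)=\frac12\|x\|^2-8\sum_{i=1}^{\min\{j+1,n\}}\chi(y_{i-1})(1+y_i),\qquad f=f_n.
\]
Then $f(0)-\inf f\le16n$. The first two derivatives of $\rho$ have operator norms bounded independently of $m$. So each summand has a Hessian bounded by an absolute constant and supported on at most two consecutive blocks. Separating even and odd $i$ shows that $\nabla f$ is $L_0$-Lipschitz for an absolute constant $L_0$.

We claim that
\begin{equation}\label{eq:large}
y_n\le1/4\quad\Longrightarrow\quad\|\nabla f(x)\|>1/4.
\end{equation}
Let $i$ be the first index with $y_i<1/2$, and put $s=\sqrt{1+\|x_i\|^2}$ and $v=\rho(x_i)$. Block $i$ of the gradient is
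\[
\nabla_if=sv-\frac as(u_i-y_iv),
\]
where $a=8+8\chi'(y_i)(1+y_{i+1})\ge8$ if $i<n$, and $a=8$ if $i=n$. Since $\|v\|^2=1-s^{-2}$,
\[
\langle\nabla_if,v-u_i\rangle=s(1-s^{-2}-y_i)+\frac as\big(1-y_i^2-y_is^{-2}\big).
\]
The first term is at least $s/2-1/s$. The last bracket is at least $1/4$ if $y_i\ge0$, and at least $s^{-2}$ if $y_i<0$. For $s\ge2$ the sum is therefore at least $1/2$. For $1\le s\le2$ it is at least $-1/2+1=1/2$. As $\|v-u_i\|<2$, this proves \eqref{eq:large}.

\paragraph{The noise}
Let $j(x)=\max\{i\ge0:y_i>1/4\}$. Since $\chi$ and $\chi'$ vanish on $(-\infty,1/4]$, we have $\nabla f(x)=\nabla f_{j(x)}(x)$. For $j<n$, replacing $u_{j+1}$ by zero changes $\nabla f_j$ by $8\nabla(\chi(y_j)y_{j+1})$. This vector is supported on blocks $j$ and $j+1$ and has norm at most $C_0=8(1+\|\chi'\|_\infty)$.

Let $\Pi_i$ be the projection on block $i$, with $\Pi_0=\Pi_{n+1}=0$. For a parameter $\sigma>0$, the noise at $x$ is centered Gaussian with covariance $\Sigma_{j(x)}$, where
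\[
\Sigma_j=\frac{\sigma^2}m\Big(\Pi_j+\Pi_{j+1}+\frac1nI\Big).
\]
The trace is at most $3\sigma^2$, so the noise has norm at most $3\sigma$ with probability at least $2/3$. There are finitely many covariances, all positive definite. Hence the densities are uniformly bounded below near the origin.

\paragraph{An auxiliary oracle}
Draw the $u_i$ independently and uniformly from the sphere. The auxiliary oracle keeps a stage $p$, initially $0$. When a query arrives with $p<n$ and $y_{p+1}>1/4$, it first increases $p$ by one. It answers every query with a sample from $\mathcal N(\nabla f_j(x),\Sigma_j)$, where $j=\max\{i\le p:y_i>1/4\}$. Replies at stage $p$ involve only $u_1,\dots,u_{p+1}$.

The event that a given query arrives at a stage at most $i-2$, and the query on that event, are independent of $u_i$. So, outside an event of probability $nte^{-m/32}$, none of the first $t$ queries arrives at a stage $p$ with $y_i>1/4$ for some $i\ge p+2$. In that case $j=j(x)$ at every query, and the runs with the true and auxiliary oracles coincide when driven by the same randomness. Moreover, a query with $y_n>1/4$ then requires stage $n$ to be reached.

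\paragraph{Time spent in a stage}
Let $K=\lfloor\sigma^2/(128C_0^2)\rfloor$, and extend the algorithm arbitrarily beyond $t$ queries. Call a stage $p<n$ \emph{fast} if it is entered and one of the next $K$ queries ends it. We show that this has probability at most $1/4$ for large $m$. This is trivial if $K=0$, so let $K\ge1$.

Condition on $u_1,\dots,u_p$ and on the history at the moment the stage is entered, before any reply at that stage. Then $u_{p+1}$ is still uniform. Keep the stage fixed at $p$ for the next $K$ replies. This does not change the event $E$ that one of the next $K$ queries has $y_{p+1}>1/4$.

Let $P$ be the joint law of $u_{p+1}$ and these replies. Let $Q$ be their joint law when the replies are computed with zero in place of $u_{p+1}$. Under $Q$ the queries are independent of $u_{p+1}$, so $Q(E)\le Ke^{-m/32}$. The two reply laws differ only when $j=p$, and then the covariance is at least $\sigma^2/m$ on the blocks where their means differ. Hence
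\[
\KL(P\|Q)\le\frac{KC_0^2m}{2\sigma^2}\le\frac m{256}.
\]
By \eqref{eq:kl}, for large $m$,
\[
P(E)\le\frac{m/256+\log2}{m/32-\log K}\le\frac14.
\]

By Markov's inequality, fewer than $3n/4$ stages are fast with probability at least $2/3$. On that event, reaching stage $n$ takes more than $n(K+1)/4$ queries. Take $t\le n(K+1)/4$, and take $m$ large enough that also $nte^{-m/32}<1/6$. By \eqref{eq:large}, with probability greater than $1/2$, all $t$ queries to the true oracle have $\|\nabla f\|>1/4$. By averaging, the same holds for some fixed $u_1,\dots,u_n$.

\paragraph{Scaling}
Set
\[
F(x)=\frac{16L_0\epsilon^2}Lf\Big(\frac{Lx}{4L_0\epsilon}\Big),\qquad n=\Big\lfloor\frac{L\Delta}{256L_0\epsilon^2}\Big\rfloor\ge1,\qquad\sigma=\frac r{12\epsilon},
\]
and multiply the noise by $4\epsilon$. Gradients are also multiplied by $4\epsilon$, and Assumptions \ref{as:cost} and \ref{as:noise} hold. Since $n(K+1)/4\ge cT(\epsilon)$, we obtain $\Prob(S_t(\epsilon)=0)>1/2$ for $t\le cT(\epsilon)$. This completes the proof of Theorem \ref{thm:lower}.\qed

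\subsection{Proof of Corollary \ref{cor:minimax}}

Let $H=h(\sqrt{L\Delta})$ and $\kappa=\min\{c_0^2,c_1/2\}$. Define $\epsilon$ by
\[
h(\epsilon)=\kappa\min\Big\{H,\ \max\big\{\sqrt{L\Delta/t},\ r\ell/t\big\}\Big\}.
\]
Since $h$ is increasing and $h(c_0s)\ge c_0^2h(s)$, we have $\epsilon\le c_0\sqrt{L\Delta}$. If $h(\epsilon)\le\kappa\sqrt{L\Delta/t}$, then $t\le2\kappa^2T(\epsilon)$. Otherwise $h(\epsilon)\le\kappa r\ell/t$, and $t\le2\kappa R(\epsilon)\ell$. In both cases Theorem \ref{thm:lower} applies, and the average is at least $h(\epsilon)/2$ with probability greater than $\delta$.

If $r>\sqrt{L\Delta}$ or $\ell<1/c_1$, the remaining term $\sqrt{L\Delta}\,\ell/t$ is at most a constant times the maximum above, and we are done. Otherwise, apply Theorem \ref{thm:lower} with $\epsilon=c_0\sqrt{L\Delta}$ to the first $t'=\min\{t,\lfloor c_1\ell\rfloor\}$ queries. With probability greater than $\delta$, the average over all $t$ queries is at least
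\[
\frac{t'}{2t}\,h(c_0\sqrt{L\Delta})\ge c\sqrt{L\Delta}\min\{1,\ell/t\}\ge c\min\{H,\sqrt{L\Delta}\,\ell/t\}.
\]
Use whichever of the two instances gives the larger bound.\qed

\end{document}
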